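# Near-Optimal Time-Varying Training for Every Regular Class of Threshold Learning Processes

Claude

*Autonomous unpublished manuscript*

A threshold detector is trained by error correction, with increments fixed in advance. Sklansky and Bershad asked in 1969 how to choose the training procedure when the constituent densities are known only to lie in a given class. We give an answer for regular classes, taking as the goal that training end within a prescribed distance of the equal-error threshold, except with a small probability $\alpha$. A class is regular if errors at that threshold are not rare, and the restoring drift is comparable on its two sides and does not change abruptly near the prescribed distance.

The "allocation theorem" attaches to the class a convex program with one variable for each of its $m$ time scales. If the program has value $\Phi$, its solution yields a procedure with nonincreasing increments and at most $258\Phi$ trials. Conversely, every predetermined procedure needs at least $c\Phi-m\log(m/\alpha)$ trials, where $c$ depends only on the regularity constants. The subtracted term is absent if both kinds of error have probability bounded below at every threshold.

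The same program gives, within a constant factor, the best predetermined step sizes for stochastic subgradient descent in any dimension. There the subgradients have norm at most 1, and the class is any family of nondecreasing lower bounds on the inward drift, each at most $1/4$ and subject to the same restrictions.

Four examples are worked out.

## 1. INTRODUCTION

Sklansky and Bershad [1], building on Kac [2], showed that in the limit of small increments all training procedures for a threshold detector follow one canonical curve. The procedures differ only in how fast they traverse it. Their paper ends by asking for the best procedure over a given class of constituent densities.

We show that the canonical curve also governs this design problem, for the discrete process and without assuming small increments. Measure time backward from the end of training by the sum of the remaining increments, and divide it into octaves. Let $\gamma_i$ be the mean speed of the canonical curve over its last $2^i$ units of time. Giving $n_i$ trials to the $i$-th octave then carries a risk of roughly $\exp(-n_i\gamma_i^2)$, and these risks add. The designer should therefore minimize $\sum n_i$ while keeping the total risk small for every member of the class.

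We prove that this rule always produces a valid procedure. For regular classes and small failure probabilities, no sequence of increments improves on it by more than a constant factor and an additive logarithmic term. Regularity is defined in Section 2.1, and the theorem is stated in Section 6.

Earlier work on the step sizes of stochastic approximation [3] treats particular classes. Training in stages is used for strongly convex objectives [4], for power-law growth [5], and for sharp minima [6]. For least squares, geometrically decreasing steps are optimal up to a logarithm [7], and the stage lengths can be fitted to the spectrum [8]. Our construction belongs to this family. Optimal schedules are known up to constants for Lipschitz convex objectives [9]. For smooth or composite convex objectives they are known up to constants, and in some regimes exactly [10–12].

Bounds adapted to an individual function are known for algorithms that choose their test points freely [13, 14]. Those bounds do not determine the cost of predetermined increments, which Example 1 shows can be of larger order. We know of no earlier characterization of that cost in which the class itself is a variable. The main new step is the converse, which holds for each regular process separately and for arbitrary increments.

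### 1.1. The Threshold Learning Process

In a threshold learning process (TLP), an observer compares a noisy observation of a binary signal with a threshold $k$. A false alarm occurs with probability $R(k)$ and a false rest with probability $L(k)$. In terms of the constituent densities,
$$R(k)=\int_k^\infty f_0,\qquad L(k)=\int_{-\infty}^k f_1 .$$
We use only that $R$ and $L$ are nonnegative, $R$ is nonincreasing, $L$ is nondecreasing, and $R(k)+L(k')\le1$ for all $k,k'$. Any such pair will be called a TLP. This admits lapses, that is, errors that no threshold prevents.

A *procedure* of length $N$ is a fixed sequence of positive increments $a_0,\dots,a_{N-1}$. The threshold is the Markov chain
$$k_{n+1}=k_n-a_ne_n,\tag{1}$$
where $e_n=-1$ with probability $R(k_n)$, $e_n=1$ with probability $L(k_n)$, and $e_n=0$ otherwise.

Put $F=L-R$, and suppose there is an equal-error threshold $\theta$, with $R(\theta)=L(\theta)=p_0$. Monotonicity gives
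$$|R(k)-p_0|+|L(k)-p_0|=|F(k)|.\tag{2}$$
We write $d_n=|k_n-\theta|$.

### 1.2. The Design Problem

A *task* consists of a TLP, an initial threshold at distance $D$ from $\theta$, a tolerance $r\in(0,D/4]$, and a number $\alpha\in(0,1/e]$. A procedure *meets* the task if $P(d_N>r)\le\alpha$. For a class $\mathcal C$ of tasks, $N^*(\mathcal C)$ is the least length of a single procedure that meets them all. The class may be infinite, and $D,r,\alpha$ may vary within it.

This criterion controls the two curves studied in [1]. Let $S=1-R-L$ be the success probability. By (2), $|S(k)-S(\theta)|\le|F(k)|$. Suppose $|F|\le\varepsilon$ within distance $r$ of $\theta$ and the task is met. Then the learning curve ends within $\varepsilon+\alpha$ of $S(\theta)$, and the variance curve ends at most at $\varepsilon^2+\alpha$. The target is $\theta$, which need not maximize $S$.

## 2. BASIC EQUATIONS

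### 2.1. Margins and Canonical Time

The *margin* of a task is
$$\psi(x)=\min\{F(\theta+x),\,-F(\theta-x)\}\qquad(x\ge r/2).\tag{3}$$
We assume $\psi(r/2)>0$ and set $\psi(x)=\psi(r/2)$ for $0\le x<r/2$.

Let $0<p\le1/2$ and $B\ge1$. The task is *$(p,B)$-regular* if

- **(R1)** $p_0\ge p$;
- **(R2)** $|F(\theta\pm x)|\le B\psi(x)$ for $x\ge r/2$, and hence for all $x\ge0$;
- **(R3)** $\psi(4r)\le B\psi(r/2)$.

It is *lapsing* if also $R(k)\ge p$ and $L(k)\ge p$ for every $k$. No smoothness is assumed.

Define
$$t(x)=\int_0^x\frac{dv}{\psi(v)},\qquad \ell=t^{-1},\qquad \gamma_i=2^{-i}\ell(2^i)\quad(i\in\mathbb Z).\tag{4}$$
For a symmetric TLP, the part of $\ell$ above $r/2$ is the centroid curve of [1], measured from $\theta$ and run backward.

Since $\psi$ is nondecreasing and at most 1, the function $t$ is concave, and for $x,x'\ge0$,
$$t(x)\ge x,\qquad t(2x)\le2t(x),\qquad t(x')-t(x)\le\frac{x'-x}{\psi(x)}.\tag{5}$$
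Likewise,
$$\psi(r/2)\le\gamma_i\le\psi(\ell(2^i))\le1,\qquad \psi(\ell(2^{i-1}))\le2\gamma_i.\tag{6}$$
The last inequality follows from (5) with $x=\ell(2^{i-1})$ and $x'=\ell(2^i)$.

The lowest scale of the task is $i_0=\lfloor\log_2t(r/2)\rfloor$. We have $\gamma_{i_0}=\psi(r/2)$. Since $r/2=\psi(r/2)\,t(r/2)$,
$$r<4\gamma_i2^i\qquad(i\ge i_0).\tag{7}$$

### 2.2. The Allocation Program

For a class $\mathcal C$, put
$$T=\sup_{\mathcal C}t(D),\qquad I=\lfloor\log_2T\rfloor,\qquad i_*=\inf_{\mathcal C}i_0,\qquad m=I-i_*+1 .$$
We assume throughout that $m$ is finite. Let $\Phi(\mathcal C)$ be the value of the convex program
$$\text{minimize }\sum_{i=i_*}^{I}n_i\quad\text{subject to}\quad\sum_{i=i_0}^{I}e^{-n_i\gamma_i^2}\le\alpha\ \text{ for every task in }\mathcal C.\tag{8}$$
The $n_i$ are nonnegative reals, and $\Phi=\infty$ if the constraints cannot be satisfied. Note that $i_0$, $\gamma_i$ and $\alpha$ belong to the task, whereas $I$ belongs to the class.

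The program has an explicit approximate solution when $\alpha$ is common to all tasks. Let $w_i$ be the supremum of $\gamma_i^{-2}$ over the tasks with $i_0\le i$. Put $W=\sum w_i$ and, if $W<\infty$, $h=\sum(w_i/W)\log(W/w_i)$. Then
$$W\log(1/\alpha)\le\Phi\le W\,[\log(1/\alpha)+h],\qquad 0\le h\le\log m.\tag{9}$$
The lower bound holds because each term in (8) is at most $\alpha$. The upper bound comes from the feasible allocation
$$n_i=w_i\log\frac{W}{\alpha w_i}.$$
For a single task this allocation is optimal, by Gibbs' inequality applied to the numbers $e^{-n_i/w_i}/\alpha$. For any class it is optimal within a factor 2 once $\alpha\le1/m$. The quantity $h$ is analogous to the gap entropy introduced by Chen and Li [15] for best-arm identification.

### 2.3. Four Examples

Any margin $\psi\le1/4$ is realized by the *model TLP*
$$R(k)=\tfrac14+\psi(|k|)\mathbf 1_{k<0},\qquad L(k)=\tfrac14+\psi(|k|)\mathbf 1_{k>0}.\tag{10}$$
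It is lapsing and $(1/4,B)$-regular whenever (R3) holds. Examples 1, 3 and 4 use this model. The sign $\asymp$ denotes equality up to constant factors.

**Example 1.** Take one task with $\psi\equiv\varepsilon\le1/4$. Then $\gamma_i=\varepsilon$ and $m=\log_2(D/r)+O(1)$, so
$$\Phi=\varepsilon^{-2}m\log(m/\alpha).$$

**Example 2.** Take the triangular densities called TLP 1 in [1], with unknown width $b\in[1,\kappa]$. Here $F(v)=v/b$ for $|v|\le b/2$, and $p_0=1/8$. Let $D=b/2$ and $r=\varepsilon b$, with $\varepsilon\le1/8$. These tasks are $(1/8,8)$-regular, with $t(r/2)=b$ and $t(D)=b[1+\log(1/\varepsilon)]$.

The speed $\gamma_i$ is a nondecreasing function of $u=2^i/b$. It equals $\varepsilon e^{u-1}/(2u)$ for $1\le u\le1+\log(1/\varepsilon)$. Hence $w_i=4\varepsilon^{-2}$ for $1\le2^i\le\kappa$, and the remaining $w_i$ sum to $O(\varepsilon^{-2})$. Thus
$$W\asymp\varepsilon^{-2}\log(2\kappa).$$

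**Example 3.** Let $\psi(x)=\min\{x^\beta,1/4\}$ for $x\ge r/2$, with $r=2\varepsilon^{1/\beta}$, $D=1$ and $\varepsilon$ small. If $\beta\in(0,1)$ is known, then $t(x)\asymp x^{1-\beta}$ on $[r/2,1]$. The $w_i$ then decrease geometrically, and $W\asymp\varepsilon^{-2}$.

Now let $\beta$ range over a fixed nondegenerate closed subinterval of $(0,1)$. Then $t(r/2)=\varepsilon^{1/\beta-1}$ sweeps out a number of octaves of order $\log(1/\varepsilon)$, each with $w_i=\varepsilon^{-2}$. Also $m=O(\log(1/\varepsilon))$, and no $w_i$ exceeds $\varepsilon^{-2}$. Hence
$$W\asymp\varepsilon^{-2}\log(1/\varepsilon).$$

**Example 4.** Take two tasks with the same $r$ and $\alpha$. The first has $\psi\equiv\varepsilon\le1/4$ and $D=4r$. The second has $\psi\equiv1/4$ and $D=2^Kr$, where $K\ge2\log_2(1/\varepsilon)$.

Separately they have $\Phi\asymp\varepsilon^{-2}\log(1/\alpha)$ and $\Phi\asymp K\log(K/\alpha)$. Together, the second task determines $I$, and the constraint of the first extends over at least $K/2$ scales. Hence the pair has
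$$\Phi\asymp\varepsilon^{-2}K\log(K/\alpha).$$

## 3. CONSTRUCTION OF THE TRAINING PROCEDURE

Let $(n_i)$ be feasible in (8). Since $\alpha\le1/e$, every task has $n_i\gamma_i^2\ge1$ for $i_0\le i\le I$. In particular, every $n_i\ge1$.

Set $N_{I+1}=0$. For $i=I,I-1,\dots,i_*$, in that order, run a *stage* of $N_i$ trials with the constant increment $A_i$, where
$$N_i=\max\{\lceil128n_i\rceil,\lceil N_{i+1}/2\rceil\},\qquad A_i=\frac{16\cdot2^i}{N_i}.\tag{11}$$
The increments never increase, because $N_i\ge N_{i+1}/2$. Summing $N_i\le129n_i+N_{i+1}/2$ shows that the length is at most $258\sum n_i$.

We analyze this procedure in a wider setting. Let $k_{n+1}=k_n-a_ne_n$ in a real Hilbert space, and put $d_n=\|k_n-\theta\|$. Write $E_n$ for expectation given the past before trial $n$. Assume
$$d_0\le D,\qquad\|e_n\|\le1,\qquad E_n\langle e_n,k_n-\theta\rangle\ge d_n\psi(d_n)\ \text{ when }d_n\ge r/2.\tag{12}$$
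Every task satisfies (12).

We use the martingale form of Hoeffding's inequality [16]. If the $j$-th difference of a martingale lies, given the past, in an interval of length $2c_j$, then for $x\ge0$ the sum of the differences is at least $x$ with probability at most $\exp(-x^2/(2\sum c_j^2))$.

**Lemma 1.** *Let $(\psi,D,r,\alpha)$ belong to a task of the class. Under (12), procedure (11) gives $P(d_N>r)\le\alpha$.*

*Proof.* Put $x_i=\max\{r/2,\ell(2^i)\}$. Fix $i\in[i_0,I]$ and abbreviate $x=x_i$, $\gamma=\gamma_i$, $A=A_i$. We have $x\ge\gamma2^i$ and $\psi(x)\ge\gamma$. Since $N_i\gamma^2\ge128$, we also have $A\le\gamma x/8$.

Always $|d_{n+1}-d_n|\le a_n$. Expanding $d_{n+1}^2$ and using the concavity of the square root gives, for $d_n>0$,
$$d_{n+1}\le d_n-a_n\frac{\langle e_n,k_n-\theta\rangle}{d_n}+\frac{a_n^2}{2d_n}.$$
Hence, in stage $i$ and all later stages,
$$E_n(d_{n+1}-d_n)\le-\tfrac12a_n\psi(d_n)\qquad\text{when }d_n>x.\tag{13}$$

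*(a) Arrival.* Suppose stage $i$ begins at a distance $d$ with $t(d)\le4\cdot2^i$. Until the distance first becomes at most $x$, put $X_n=(d_{n+1}-d_n)/\psi(d_n)$. Afterward put $X_n=-A/2$. Then $|X_n|\le A/\gamma$ and $E_nX_n\le-A/2$.

If the distance exceeds $x$ throughout the stage, including its end, (5) gives $\sum X_n\ge-4\cdot2^i=-AN_i/4$. The centered sum is then at least $AN_i/4$. This has probability at most $e^{-N_i\gamma^2/32}\le e^{-4n_i\gamma^2}$.

*(b) Confinement.* We use an exponential drift argument in the manner of Hajek [17]. Put
$$\lambda=\frac{\gamma}{4A},\qquad u=\lambda(d-x)_+,\qquad\varphi(d)=e^u-1-u.$$
The derivative $\varphi'=\lambda(e^u-1)$ is locally Lipschitz and vanishes for $d\le x$. Within distance $A$ of $d$, we have $\varphi''\le\frac43\lambda^2e^u$ almost everywhere. Taylor's formula and (13) give
$$E_n\varphi(d_{n+1})-\varphi(d_n)\le\lambda\gamma a_n\left[-\frac{e^u-1}{2}+\frac{e^u}{6}\right]\le\frac{\lambda\gamma a_n}{3}\left[\frac12-\varphi(d_n)\right],$$
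where $u$ is evaluated at $d_n$ and we used $e^u\ge1+\varphi$.

The factor $\lambda\gamma a_n/3$ is less than 1, and $\varphi=0$ on arrival. Given the past up to arrival, the mean of $\varphi(d_n)$ therefore stays at most $1/2$ at all later times.

Now $\lambda x\ge N_i\gamma^2/64\ge2n_i\gamma^2\ge2$, so $\varphi(2x)\ge e^{\lambda x}/2$. At any fixed time from arrival onward, Markov's inequality bounds the conditional probability of $d_n>2x$ by $e^{-2n_i\gamma^2}$.

*(c) Combining the stages.* The two failure probabilities sum to at most $e^{-n_i\gamma_i^2}$. The hypothesis of (a) holds in stage $I$, because $t(D)<2^{I+1}$.

For $i>i_0$, apply (b) at the end of stage $i$. If the distance is then at most $2x_i$, the hypothesis of (a) holds in stage $i-1$, because $t(2x_i)\le2\cdot2^i$. For $i=i_0$, apply (b) at time $N$ and note that $2x_{i_0}=r$. The total failure probability is at most the sum in (8). Q.E.D.

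## 4. THE POINT OF NO RETURN

We return to the TLP and allow an arbitrary procedure. Large increments might conceivably let the threshold outrun the canonical curve. We show that, with probability bounded below, they gain only a constant factor in canonical time.

Call a step *outward* if it is upward from $k\ge\theta$ or downward from $k<\theta$. Call the opposite step *inward*. Under (R1), the probability of an inward step always lies in $[p,1-p]$.

**Lemma 2.** *Assume (R1) and (R2). Start at any distance $d_0>0$ and apply any increments with sum $\tau$. Then, for all $x\ge0$,*
$$P(d_N\le x)\le1-\frac p2+\frac p2\cdot\frac{t(2x)+4B\tau/p}{t(d_0)}.\tag{14}$$

*Proof.* Put $P_n(x)=P(d_n\le x)$. Let $U_n(x)$ be the right side of (14) with $\tau$ replaced by $a_0+\dots+a_{n-1}$. Each $U_n$ is concave, and $P_0\le U_0$.

Assume $P_n\le U_n$. Fix $x$, and put $a=a_n$ and $g=B\psi(2x)$. By (2) and (R2), both $R$ and $L$ lie within $g$ of $p_0$ at distances up to $2x$. We show that $P_{n+1}(x)\le U_{n+1}(x)$.

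*Case 1: $g>p/2$.* We have $P_{n+1}(x)\le P_n(x+a)\le U_n(x+a)$. By (5),
$$t(2x+2a)-t(2x)\le2aB/g\le4Ba/p,$$
so $U_n(x+a)\le U_{n+1}(x)$.

*Case 2: $g\le p/2$ and $x<a$.* From a distance at most $x$, an outward step has probability at least $p/2$ and leads beyond $x$. From a greater distance, only an inward step can lead within $x$. Hence $P_{n+1}(x)\le1-p/2\le U_{n+1}(x)$.

*Case 3: $g\le p/2$ and $x\ge a$.* The conditional probability of $d_{n+1}\le x$ is at most $1-p_0+g$ when $x-a<d_n\le x$. It is at most $p_0+g$ when $x<d_n\le x+a$, and it is zero beyond that. Hence
$$P_{n+1}(x)\le(p_0-g)P_n(x-a)+(1-2p_0)P_n(x)+(p_0+g)P_n(x+a).$$
The three weights are nonnegative and sum to 1. By the induction hypothesis and concavity, the right side is at most $U_n(x+2ga)$. By (5), $t(2x+4ga)-t(2x)\le4Ba$, so $U_n(x+2ga)\le U_{n+1}(x)$. Q.E.D.

Let $\tau_n=a_n+\dots+a_{N-1}$ be the remaining canonical time, with $\tau_N=0$. Put $H=16B^2/p$, so that $H\ge32$. Say that the process is *lost* at time $n$ if
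$$d_n\ge4r\quad\text{and}\quad t(d_n)\ge H\tau_n.\tag{15}$$

By (R3),
$$t(4r)-t(2r)\ge\frac{2r}{B\psi(r/2)}\ge\frac{t(2r)}B .$$
A lost process therefore has $t(2r)/t(d_n)\le1-1/(2B)$. It also has $4B\tau_n/(p\,t(d_n))\le1/(4B)$.

Apply Lemma 2 from the first time the process is lost, with $x=r$. The conditional probability of $d_N>r$ is at least $p/(8B)$. Consequently, a procedure that meets a regular task satisfies
$$P(\text{the process is ever lost})\le8B\alpha/p.\tag{16}$$

## 5. THE RISK AT ONE TIME SCALE

In this section a fixed procedure meets every task of a $(p,B)$-regular class, and every $\alpha$ is at most $p^2/(16B)$. The probability in (16) is then at most $p/2$. In particular, no task is lost at time 0. Since $D\ge4r$, this gives
$$\tau_0\ge T/H\ge2^I/H.\tag{17}$$

For $s>0$, let $\nu(s)$ be the last $n$ with $\tau_n\ge s$, or 0 if there is none. For $i_*\le i\le I$, define the *window*
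$$J_i=\{n:\ \nu(32\cdot2^i)\le n\le\nu(2^i/(2H^2))\},\qquad M_i=|J_i|.$$
The windows do not depend on the task. Put $q=\lceil\log_2(256H^3)\rceil$.

**Lemma 3.** *If $i\ge j+q$, then $J_i$ and $J_j$ are disjoint. Hence $\sum M_i\le qN$.*

*Proof.* A common trial $n$ would satisfy $\tau_n\ge2^i/(2H^2)\ge128H2^j$ and $\tau_{n+1}<32\cdot2^j$. Thus $a_n\ge64H2^j$.

Consider a task with $i_0=i_*$. If $d_n<a_n/2$, an inward step gives $d_{n+1}\ge a_n/2$. If $d_n\ge a_n/2$, every other outcome does. So with probability at least $p$,
$$d_{n+1}\ge32H2^j\ge\max\{4r,H\tau_{n+1}\},$$
where we used (7). Since $t(x)\ge x$, the process is then lost. This contradicts (16). Q.E.D.

Put $\gamma_*=p/(128H)$. Call a scale $i\in[i_0,I]$ *usable* for a task if $\gamma_i\le\gamma_*$ or the task is lapsing.

**Lemma 4.** *There are $c_1,C_1>0$, depending only on $p$ and $B$, with the following property. Let $i$ be usable. Given any past before $J_i$, the process is lost immediately after some trial of $J_i$ with probability at least*
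$$\pi_i=c_1\exp(-C_1M_i\gamma_i^2).$$

*Proof. Case 1: $\gamma_i>\gamma_*$.* The task is lapsing, so all the steps in $J_i$ are outward with probability at least $p^{M_i}$. This is at least $\exp(-C_1M_i\gamma_i^2)$ if $C_1\ge\gamma_*^{-2}\log(1/p)$.

Let $n'$ be the time just after the window. By (17), the window begins with remaining time at least $2^i/H$, and $\tau_{n'}<2^i/(2H^2)$. On the event above, therefore,
$$t(d_{n'})\ge d_{n'}\ge2^i/(2H)\ge H\tau_{n'}.$$
If $\tau_0\ge32\cdot2^i$, then $d_{n'}\ge31\cdot2^i\ge4r$ by (7). Otherwise the window begins at trial 0, and $d_{n'}\ge D\ge4r$. Either way the process is lost.

*Case 2: $\gamma_i\le\gamma_*$.* Put
$$z=\max\{4r,\ell(2^{i-1})\},\qquad\mu=64H\gamma_i\le p/2.$$
By (7), $z\le16\gamma_i2^i$. By (6) and (R3), $\psi(z)\le2B\gamma_i$. At distances up to $z$, (R2) and (2) therefore give
$$|F|\le2B^2\gamma_i\le\mu,\qquad R\ge p/2,\qquad L\ge p/2.\tag{18}$$

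We use only the trials from $n'=\nu(2^{i-1}/H)$ to $n''=\nu(2^{i-2}/H)$. They lie in $J_i$, and by (17) their increments sum to more than $2^{i-2}/H$. Thus
$$\mu\sum_{n=n'}^{n''}a_n\ge z.\tag{19}$$
After each of these trials the remaining time is less than $2^{i-1}/H$. The process is therefore lost on the event $\mathcal E$ that $d_n\ge z$ for some $n\in[n'+1,n''+1]$.

Condition on the past before trial $n'$. If $d_{n'}\ge z$, any outcome other than an inward step produces $\mathcal E$, so $P(\mathcal E)\ge p$.

Otherwise let $\sigma=\pm1$ be the outward direction at time $n'$. Define a second law $Q$ for these trials. Until the distance reaches $z$, the step $-e_n$ equals $\pm\sigma$ with probabilities
$$\tfrac12[R(k_n)+L(k_n)\pm\mu],$$
and is zero otherwise. Afterward the original transition probabilities apply.

By (18), each altered probability is at least $p/4$ and differs from the original by at most $\mu$. The likelihood ratio of one trial thus has conditional second moment at most $1+4\mu^2/p$ under $P$. The Cauchy–Schwarz inequality gives
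$$Q(\mathcal E)^2\le P(\mathcal E)\exp(4\mu^2M_i/p).\tag{20}$$

It remains to bound $Q(\mathcal E)$. Put $\zeta_n=-\sigma e_n-\mu$ until the distance reaches $z$, and continue the sequence with auxiliary independent fair signs. Under $Q$ these are martingale differences. Each lies conditionally in an interval of length 2 and has conditional variance at least $p/2$.

Let $Z=\sum_{n'}^{n''}a_n\zeta_n$. Theorem A1 of the Appendix gives $Q(Z>0)\ge p^2/256$. If $\mathcal E$ does not occur, then (19) gives
$$z>\sigma(k_{n''+1}-\theta)\ge Z+z,$$
so $Z<0$. Hence $Q(\mathcal E)\ge p^2/256$, and (20) completes the proof. Q.E.D.

## 6. THE ALLOCATION THEOREM

**Theorem 1.** *Let $\mathcal C$ be a class of tasks with finitely many scales $m$.*

*(a) $N^*(\mathcal C)\le258\,\Phi(\mathcal C)$. When $\Phi$ is finite, the bound is achieved by procedure (11), built from a solution of (8).*

*(b) For each $p,B$ there are $c,\alpha_0>0$ with the following property. If every task is $(p,B)$-regular and has $\alpha\le\alpha_0$, then*
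$$N^*(\mathcal C)\ge c\,\Phi(\mathcal C)-m\log(m/\alpha_*),$$
*provided $\alpha_*=\inf_{\mathcal C}\alpha$ is positive.*

*(c) If every task is $(p,B)$-regular and lapsing and has $\alpha\le\alpha_0$, then $N^*(\mathcal C)\ge c\,\Phi(\mathcal C)$.*

*Proof.* The feasible set of (8) is closed, so a finite minimum is attained. Part (a) then follows from Lemma 1.

For (b) and (c), take $\alpha_0\le p^2/(16B)$, and let a procedure of length $N$ meet every task. Fix a task, and consider its usable scales in one residue class modulo $q$. By Lemma 3, their windows are disjoint intervals of trials.

Conditioning successively and applying Lemma 4, the probability of never being lost is at most $\prod(1-\pi_i)\le\exp(-\sum\pi_i)$. By (16), this probability is at least $1-8B\alpha/p\ge1/2$. Hence $\sum\pi_i\le16B\alpha/p$. Summing over the residue classes gives
$$\sum_{i\text{ usable}}e^{-C_1M_i\gamma_i^2}\le C_2\alpha,\qquad C_2=\frac{16Bq}{pc_1}.$$
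Require also $\alpha_0\le1/(2C_2^2)$. A sum of squares of positive numbers is at most the square of their sum, so
$$\sum_{i\text{ usable}}e^{-2C_1M_i\gamma_i^2}\le C_2^2\alpha^2\le\alpha/2.\tag{21}$$

In case (c) every scale is usable. The allocation $n_i=2C_1M_i$ does not depend on the task, and it is feasible by (21). Lemma 3 gives $\Phi\le2C_1qN$.

In case (b), take
$$n_i=2C_1M_i+\gamma_*^{-2}\log(2m/\alpha_*).$$
Each scale that is not usable then contributes at most $\alpha_*/(2m)$ to the sum in (8). This allocation is therefore feasible, and
$$\Phi\le2C_1qN+2\gamma_*^{-2}m\log(m/\alpha_*).$$
Rearranging proves (b). Q.E.D.

When $\alpha$ is common to all tasks, (9) gives $\Phi\ge\psi_*^{-2}\log(1/\alpha)$, where $\psi_*=\inf_{\mathcal C}\psi(r/2)$. The subtracted term in (b) is thus negligible once $\psi_*^{-2}$ is large compared with $m\log(em)$. In that case $N^*\asymp\Phi$ holds without lapses.

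**Corollary.** *For every procedure of length $N$ there is a procedure with nonincreasing increments, of length at most $258N/c$, that meets every lapsing $(p,B)$-regular task with $\alpha\le\alpha_0$ met by the first.*

*Proof.* Let $\mathcal C$ be the class of all those tasks, which we may assume nonempty. None is lost at time 0, so $T\le H\tau_0$. The last step is outward with probability at least $p>\alpha$, so $r\ge a_{N-1}$ and $t(r/2)\ge a_{N-1}/2$. Thus $m$ is finite. Apply (c) and then (a). Q.E.D.

On these tasks, then, increasing or cyclic increments save at most a constant factor in training length.

### 6.1. Extension to Any Dimension

Program (8) depends only on the quadruples $(\psi,D,r,\alpha)$. For a convex objective $f$ with minimizer $\theta$ and unbiased stochastic subgradients $e_n$, the drift condition in (12) follows from the growth condition
$$f(k)-f(\theta)\ge\|k-\theta\|\,\psi(\|k-\theta\|)\qquad(\|k-\theta\|\ge r/2).$$

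**Theorem 2.** *Consider a family of quadruples with $m$ finite. Assume that each $\psi$ is nondecreasing with values in $(0,1/4]$, is constant below $r/2$, and satisfies (R3). Assume also $D\ge4r$ and $\alpha\le\alpha_0(1/4,B)$.*

*In any nonzero real Hilbert space, let $N^*$ be the least length of a procedure that gives $P(d_N>r)\le\alpha$ for every quadruple and every process satisfying (12). Then*
$$c\,\Phi\le N^*\le258\,\Phi,$$
*where $c$ depends only on $B$. The same holds if the processes are restricted to stochastic subgradient descent on convex functions.*

*Proof.* The upper bound is Lemma 1. For the lower bound, take $\theta=0$, a unit vector $v$, the starting point $k_0=Dv$, and the convex function
$$f(k)=\int_0^{\|k\|}\psi(x)\,dx.$$
At $k\ne0$, let $e_n$ be $k/\|k\|$ with probability $\frac14+\psi(\|k\|)$, the opposite vector with probability $\frac14$, and zero otherwise. At $k=0$, let it be $\pm v$ with probability $\frac14$ each, and zero otherwise.

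These are unbiased subgradients satisfying (12). The iterates remain on the line through $v$, where they form the model TLP (10). Apply Theorem 1(c). Q.E.D.

### 6.2. The Examples Revisited

Take $\alpha\le\alpha_0$. In Examples 2 and 3, also take $\alpha\le1/m$ and $\varepsilon$ sufficiently small.

**Example 1.** Here $N^*\asymp\varepsilon^{-2}m\log(m/\alpha)$. The factor $\log m$, which appears in the restart bounds of [5, 6], is therefore unavoidable for iteration (1). An observer free to choose thresholds adaptively needs only $O(\varepsilon^{-2}[m+\log(1/\alpha)])$ trials, by noisy binary search [18, 19].

**Example 2.** Here $m\le1+\log_2(\kappa[1+\log(1/\varepsilon)])$, so the subtracted term is negligible and
$$N^*\asymp\varepsilon^{-2}\log(2\kappa)\log(1/\alpha).$$
Ignorance of the width costs a factor of order $\log(2\kappa)$.

**Example 3.** Ignorance of the exponent raises $N^*$ from order $\varepsilon^{-2}\log(1/\alpha)$ to order $\varepsilon^{-2}\log(1/\varepsilon)\log(1/\alpha)$.

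**Example 4.** For fixed $\alpha$, the cost of meeting both tasks has the order of the *product* of their separate costs. The long journey required by the second task exposes the first to risk at every scale along the way.

### 6.3. The Need for Comparable Sides

Condition (R2) cannot simply be deleted. Take $0<\eta\le\varepsilon\le1/4$ and
$$R=\tfrac14+\varepsilon\mathbf 1_{k<0},\qquad L=\tfrac14+\eta\mathbf 1_{k>0},\qquad k_0=-4r.$$
Use the fixed increment $a=8r/(\varepsilon N)$, with $N=\lceil2048\,\varepsilon^{-2}\log(2/\alpha)\rceil$.

By the maximal form of Hoeffding's inequality, the martingale part of $k_n$ stays within $r/4$ of zero with probability at least $1-\alpha$. On that event the threshold reaches $[0,\infty)$, since otherwise its total drift would be $8r$. The drift never points away from zero, so $d_N\le a+r/2\le r$. Thus $N^*$ stays bounded as $\eta\to0$, whereas $\Phi\ge\eta^{-2}$ and $m=4$.

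## 7. CONCLUDING REMARKS AND SUMMARY

The change of time scale found in [1] reduces the choice of a training procedure to a distribution of trials over canonical time. For regular classes and small failure probabilities, program (8) finds the best distribution up to a constant factor, with an additive logarithmic term when there are no lapses. When $\alpha$ is common and at most $1/m$, the rule is simple: give each octave a share of trials proportional to the inverse square of the slowest canonical speed at that scale.

The constants have not been optimized, and the values of $c$ and $\alpha_0$ supplied by the proof are very small. The results concern the final threshold after a training phase of fixed length. They do not cover averaging, adaptive increments or stopping rules.

Two problems remain open:

1. What replaces (8) when the two sides of $F$ are not comparable?
2. How much can a stopping rule reduce the expected training length over a given class, if the increments remain predetermined?

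## APPENDIX

**Theorem A1.** *Let $\zeta_j$ be a finite sequence of martingale differences. Suppose each lies conditionally in an interval of length 2 and has conditional variance at least $p/2$. For positive constants $a_j$, the sum $Z=\sum a_j\zeta_j$ satisfies $P(Z>0)\ge p^2/256$.*

*Proof.* This is the standard fourth-moment argument. Put $V=\sum a_j^2$. Then $EZ^2\ge pV/2$, and Hoeffding's inequality gives
$$EZ^4\le\int_0^\infty8x^3e^{-x^2/(2V)}\,dx=16V^2.$$
Hölder's inequality gives $(E|Z|)^2\ge(EZ^2)^3/EZ^4$. Since $EZ=0$,
$$\tfrac12E|Z|=EZ_+\le[EZ^2\cdot P(Z>0)]^{1/2}.$$
Hence $P(Z>0)\ge(EZ^2)^2/(4EZ^4)\ge p^2/256$. Q.E.D.
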